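\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Dep}{\mathsf{L}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\dz}{{\rm d}_0}
\newcommand{\din}{{\rm d}_{\rm in}}
\newcommand{\dout}{{\rm d}_{\rm out}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\rad}{\mathfrak{R}_m}
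\newcommand{\Gap}{\mathrm{Gap}_S}

\title{Size-Independent Learning Using Spiking Neural Networks With Bounded Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider affine spiking neural networks, which are single-spike networks with positive synaptic weights and an affine encoder and decoder. Neuman, Dold, and Petersen bounded their generalization gap in terms of the number of parameters, with logarithmic dependence on the depth and on the range of the weights. We show that the depth and the range can be replaced by the \emph{latency} $T$, the length of the time window in which the network fires, and that the number of parameters can be dispensed with. First, we sharpen their bound and extend it to arbitrary positive weights and to graphs with cycles. Second, we replace the number of parameters by the sum of $\min\{1,T\w_e\}$ over the synaptic weights $\w_e$. Third, if each neuron receives a total weight of at most $\kappa/T$, we obtain a rate of $m^{-1/(2+\kappa\log 4)}$ from $m$ samples, uniformly over networks of every size, depth, and topology. The last two bounds scale with $T$ times the $\ell^1$ norm of the decoder. Lower bounds show that the first estimate is optimal up to a constant over a wide range, that the second is optimal up to logarithms, and that the exponent of the third has the correct order in $\kappa$.
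\end{abstract}

\section{Introduction}

Spiking neural networks (SNNs) \cite{maass97} compute with the timing of short pulses. They are of interest in machine learning because neuromorphic hardware can run them quickly and with little energy. This is especially true when each neuron fires only once, and such networks can now be trained to high accuracy \cite{goltz,stanojevic}. Much less is known about the number of samples they need in order to generalize.

Neuman, Dold, and Petersen \cite{NDP} addressed this question for \emph{affine SNNs}. In these networks, an affine map turns the input into spike times, excitatory neurons with linear responses propagate the spikes, and a second affine map reads out the result. Consider a fixed acyclic graph of depth $\Dep$ with $\M$ parameters, all bounded by $\mathsf{B}$, and with synaptic weights of at least $\mathsf{b}>0$. By \cite[Theorem 4.3]{NDP}, the generalization gap for $m$ samples is at most of order
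\begin{equation}\label{eq:old}
\sqrt{\frac{\M\log(m\,\mathsf{B}\,C^\star_{\rm Lip})}{m}},
\end{equation}
where $C^\star_{\rm Lip}$ grows polynomially in $\Dep$, $\mathsf{B}$, $1/\mathsf{b}$, and the dimensions. The depth enters only through a logarithm. However, the bound gives no information unless there are more samples than parameters.

In this work, we measure a network by its \emph{latency} $T$, the length of the time window that contains its spikes. Our starting point is that relative errors do not accumulate. If the potential of every neuron, taken at its own spike time, is wrong by a factor of at most $1+\eta$, then no spike moves by more than $\eta T$, however many neurons precede it (Theorem~\ref{thm:stable}). Let $\gamma\geq1$ bound the product of $T$ and the $\ell^1$ norm of the decoder, and let $\dz$ be the input dimension. Our main result, Theorem~\ref{thm:main}, gives the following bounds on the gap, for arbitrary positive weights, arbitrary delays, and graphs that may contain cycles:
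\begin{enumerate}
\item On a fixed graph, the gap is $O\big(\sqrt{\M\log(2\gamma\log\M)/m}\big)$. This implies \eqref{eq:old} and removes its factor $\log m$.
\item Over \emph{all} graphs and weights with $\sum_e\min\{1,T\w_e\}\leq s$, the gap is $O\big(\gamma\sqrt{s/m}\big)$ up to logarithms of $m$ and $\dz$. Weak synapses thus count only fractionally.
\item Over \emph{all} networks in which each neuron receives a total weight of at most $\kappa/T$, the gap is $O\big(\gamma\,(\log(2\dz)/m)^{1/(2+\kappa\log4)}\big)$. Here the numbers of neurons, synapses, and layers are unrestricted.
\end{enumerate}
Theorem~\ref{thm:lower} provides a lower bound for each item. The first bound is optimal up to a constant factor if $\log\M\leq\gamma\leq\M$, and the second is optimal up to logarithms. In the third, the rate $m^{-1/2}$ is unattainable for large $\kappa$, and the optimal exponent is of order $1/\kappa$.

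\subsection{Related work}

\paragraph{Feedforward neural networks.}
The VC dimension of ReLU networks is essentially the product of size and depth \cite{BHLM}. Bounds in terms of weight norms follow from peeling off one layer at a time \cite{BM}, from Maurey's sampling argument \cite{pisier,tzhang,BFT}, or from compression \cite{arora}. They can be made independent of the size if a product of norms over the layers is bounded \cite{GRS}. Closest to our second bound is the work of Baykal et al.\ \cite{baykal}, who sample the incoming edges of each neuron so as to preserve its value up to a relative error. In their setting, the errors compound from layer to layer. We use the same kind of sampling, together with Maurey's argument and the multilevel idea of Giles \cite{giles}. For the third bound, we apply peeling to a fixed-point iteration in place of the layers of the network. This iteration resembles value iteration for stochastic shortest paths \cite{BT}, and its convergence follows from a classical argument for monotone concave maps \cite{kras}.

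\paragraph{Spiking neural networks.}
VC dimension bounds for SNNs go back to Maass and Schmitt \cite{MS,schmitt}. The model and learning problem considered here are those of \cite{NDP}, whose estimate \eqref{eq:old} is, to our knowledge, the best available for this model. Dold and Petersen later obtained Lipschitz estimates for non-leaky integrate-and-fire neurons \cite{DP1}, as well as a transference principle between single-spike and multi-spike networks \cite{DP2}. Zhang and Zhou \cite{ZZ} study the Rademacher complexity of layered leaky integrate-and-fire networks, with bounds that depend on both width and depth. The linear regions of networks with positive weights are counted in \cite{SMK}. We are not aware of an earlier bound for affine SNNs that is uniform in the size of the network.

\section{Notions of spiking neural networks and their latency}

Subsection~\ref{sec:model} recalls the model of \cite{NDP} and extends it to graphs with cycles. Subsection~\ref{sec:latency} introduces the quantities that appear in our bounds, and Subsection~\ref{sec:disc} relates them to the depth. Throughout, $\varrho(t)=\max\{t,0\}$, $\log$ is the natural logarithm, and $C,c>0$ denote universal constants that may change from line to line.

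\subsection{Spiking neural network model}\label{sec:model}

\begin{definition}
A network graph is a finite directed graph $G=(V,E)$ with two nonempty sets of nodes. The input neurons $V_{\rm in}$ have no incoming edges, and every other node can be reached from them. The output neurons $V_{\rm out}$ form a subset of $V^\circ\coloneqq V\setminus V_{\rm in}$. If $G$ is acyclic, its depth is the maximal length of a directed path.
\end{definition}

\begin{definition}
A positive SNN $\Phi$ consists of a network graph together with a weight $\w_e>0$ and a delay $d_e\geq0$ for each synapse $e\in E$. For $r\in\R^V$ and $v\in V^\circ$, let
\begin{equation}\label{eq:P}
P_v(r)\coloneqq\sum_{e=(u,v)\in E}\w_e\,\varrho(r_v-r_u-d_e).
\end{equation}
Given input spike times $(t_u)_{u\in V_{\rm in}}$, the spike times of $\Phi$ are their extension $t\in\R^V$ satisfying $P_v(t)=1$ for all $v\in V^\circ$.
\end{definition}

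The number $P_v(r)$ is the potential of $v$ at time $r_v$ if the other neurons fire at the times $r_u$. So $t_v$ is the moment at which this potential reaches the threshold $1$. We call $r_v-r_u-d_e$ the \emph{lag} of $e$ under $r$. The next lemma is proved in Appendix~\ref{app:comp}.

\begin{lemma}\label{lem:exist}
For all input spike times, the spike times of a positive SNN exist and are unique.
\end{lemma}

\begin{definition}
An affine SNN $\Psi$ consists of a positive SNN with $\din$ input and $\dout$ output neurons, an encoder $x\mapsto W_{\rm in}x+b_{\rm in}$ from $\R^{\dz}$ to $\R^{\din}$, and a decoder $z\mapsto W_{\rm out}z+b_{\rm out}$ from $\R^{\dout}$ to $\R$. For $x\in[0,1]^{\dz}$, let $t(x)$ be the spike times for the input spike times $W_{\rm in}x+b_{\rm in}$. The realization and the clipped realization of $\Psi$ are
\[
\mathsf{R}(\Psi)(x)\coloneqq W_{\rm out}(t_o(x))_{o\in V_{\rm out}}+b_{\rm out},\qquad
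\mathsf{R}_{[0,1]}(\Psi)\coloneqq\min\{1,\varrho(\mathsf{R}(\Psi))\}.
\]
\end{definition}

As in \cite{NDP}, we count parameters by $\M\coloneqq\din\dz+2\#E+\dout$. Note that $\M\geq4$.

\subsection{Latency, gain, effective size, and load}\label{sec:latency}

For an output neuron $o$, let $E(o)$ be the set of synapses from whose endpoint $o$ can be reached, including the synapses that end in $o$.

\begin{definition}
The latency of an affine SNN $\Psi$ is the length $T$ of the shortest closed interval that contains $t_v(x)$ for all $v\in V$ and $x\in[0,1]^{\dz}$. The gain, the effective size, and the load of $\Psi$ are, respectively,
\[
\gamma(\Psi)\coloneqq T\|W_{\rm out}\|_{\ell^1},\quad
s(\Psi)\coloneqq\max_{o\in V_{\rm out}}\sum_{e\in E(o)}\min\{1,T\w_e\},\quad
\kappa(\Psi)\coloneqq\max_{v\in V^\circ}\sum_{e=(u,v)}T\w_e.
\]
\end{definition}

These three numbers do not depend on the unit of time. Indeed, if we multiply the input spike times and the delays by $\lambda>0$ and divide the weights by $\lambda$, then all spike times are multiplied by $\lambda$, which the decoder can undo. Likewise, a common shift of the input spike times shifts all spike times.

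We call a network \emph{normalized} if all its spike times lie in $[0,1]$, for all $x\in[0,1]^{\dz}$, and all its delays are at most $1$. Every affine SNN can be normalized, with $T=1$, without changing its realization, gain, effective size, or load. To do so, rescale and shift time, and then lower any delay above $1$ to $1$. Such a synapse contributes nothing to $P_v(t)$ before or after the change. In a normalized network, the summand of $P_v(t)=1$ that belongs to $e$ is at most $\min\{1,\w_e\}$. Hence
\begin{equation}\label{eq:one}
\sum_{e=(u,v)}\min\{1,\w_e\}\geq1\qquad\text{for all }v\in V^\circ.
\end{equation}

\subsection{Model discussion}\label{sec:disc}

Small weights and long delays can make the latency arbitrarily large. On an acyclic graph, this can always be repaired, as the following proposition shows. Its proof is given in Appendix~\ref{app:latency}.

\begin{proposition}\label{prop:latency}
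Let $\Psi$ be an affine SNN on an acyclic graph of depth $\Dep$. Let $T_{\rm in}>0$ bound the $\ell^1$ norms of the rows of $W_{\rm in}$. Then there is an affine SNN with the same graph, the same $W_{\rm in}$ and $W_{\rm out}$, and the same realization, whose latency is at most $(\Dep+1)T_{\rm in}$.
\end{proposition}

A bound on the depth therefore yields a bound on the latency. The converse fails, even when the load is bounded. Appendix~\ref{app:lower} exhibits arbitrarily deep networks with latency $1$ and fixed load, in which every layer affects the output.

\section{Relative stability of affine spiking neural networks}

Spike times are defined implicitly, but they can be enclosed by vectors that satisfy the threshold equations as inequalities. Part (b) of the next lemma allows an additional drive at each neuron, which we will need for compressed networks. A proof is given in Appendix~\ref{app:comp}.

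\begin{lemma}\label{lem:comp}
Let $(V,E)$ be any finite directed graph with weights $\w_e\geq0$ and delays $d_e\geq0$. Let $V^\circ\subset V$, and define $P_v$ by \eqref{eq:P}. Let $z,r\in\R^V$ satisfy $z\leq r$ outside $V^\circ$. Then $z\leq r$ on $V$ under either of the following conditions:
\begin{enumerate}[(a)]
\item $P_v(z)\leq1\leq P_v(r)$ for all $v\in V^\circ$;
\item there are nondecreasing functions $I_v$ with $I_v(z_v)+P_v(z)<1\leq I_v(r_v)+P_v(r)$ for all $v\in V^\circ$.
\end{enumerate}
\end{lemma}

We obtain suitable vectors $z$ and $r$ by dilating time. Since the delays are nonnegative, we have for every $\xi\in\R$
\begin{equation}\label{eq:dilate}
P_v(\lambda r+\xi)\geq\lambda P_v(r)\ \text{ if }\lambda\geq1,\qquad
P_v(\lambda r+\xi)\leq\lambda P_v(r)\ \text{ if }0\leq\lambda\leq1.
\end{equation}
A single dilation thus corrects a relative error at all neurons at once. This leads to the following theorem, proved in Appendix~\ref{app:stable}.

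\begin{theorem}\label{thm:stable}
Let $\Phi,\widetilde\Phi$ be positive SNNs on the same graph, with potentials $P_v,\widetilde P_v$ and spike times $t\in[0,T]^V$, $\tilde t\in\R^V$. Suppose that their input spike times differ by at most $\xi$. Let $\lambda\geq1$, and assume one of the following:
\begin{enumerate}[(a)]
\item $1/\lambda\leq\widetilde P_v(t)\leq\lambda$ for all $v\in V^\circ$;
\item $\w_e/\lambda\leq\tilde\w_e\leq\lambda\w_e$ and $d_e/\lambda\leq\tilde d_e\leq\lambda d_e$ for all $e\in E$.
\end{enumerate}
Then $\|t-\tilde t\|_{\ell^\infty}\leq(\lambda-1)T+\xi$.
\end{theorem}

\begin{remark}
For additive perturbations, \cite[Proposition 3.2]{NDP} gives the nearly tight Lipschitz constant $\Dep(1+\mathsf{b}^{-2})$. For relative perturbations, neither $\Dep$ nor $\mathsf{b}$ is needed. Theorem~\ref{thm:stable} holds with equality for a path with input spike time $0$ and no delays, when all weights are divided by $\lambda$.
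\end{remark}

\section{Generalization bounds for affine spiking neural networks}

Let $\mathcal{D}$ be a distribution on $[0,1]^{\dz}\times[0,1]$, and let $S=(x_i,y_i)_{i=1}^m\sim\mathcal{D}^m$. For a set $\cH$ of continuous functions from $[0,1]^{\dz}$ to $[0,1]$, the \emph{generalization gap} is
\[
\Gap(\cH)\coloneqq\sup_{g\in\cH}\Big|\E_{(x,y)\sim\mathcal{D}}|g(x)-y|^2-\frac1m\sum_{i=1}^m|g(x_i)-y_i|^2\Big|.
\]
We fix $\dz$ and consider three sets of clipped realizations of affine SNNs $\Psi$ with $\gamma(\Psi)\leq\gamma$:
\begin{itemize}
\item $\cH_{\rm par}(G,\gamma)$, where $\Psi$ has the given network graph $G$;
\item $\cH_{\rm eff}(s,\gamma)$, where the graph is arbitrary and $s(\Psi)\leq s$;
\item $\cH_{\rm load}(\kappa,\gamma)$, where the graph is arbitrary and $\kappa(\Psi)\leq\kappa$.
\end{itemize}
No further condition is imposed on weights, delays, or biases. We can now state the main result.

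\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds. Let $\dz,m\in\N$, let $\gamma,s,\kappa\geq1$, and let $\delta\in(0,1)$. Let $G$ be a network graph with parameter count $\M$, and let $\mathcal{D}$ be arbitrary. Then each of the following estimates holds with probability at least $1-\delta$:
\begin{align}
\Gap(\cH_{\rm par}(G,\gamma))&\leq C\sqrt{\frac{\M\log(2\gamma\log\M)}{m}}+\sqrt{\frac{\log(2/\delta)}{2m}},\label{eq:A}\\
\Gap(\cH_{\rm eff}(s,\gamma))&\leq C\gamma\log^3(2m)\sqrt{\frac{s\log(2\dz)}{m}}+\sqrt{\frac{\log(2/\delta)}{2m}},\label{eq:B}\\
\Gap(\cH_{\rm load}(\kappa,\gamma))&\leq C\gamma\Big(\frac{\log(2\dz)}{m}\Big)^{\frac{1}{2+\kappa\log4}}+\sqrt{\frac{\log(2/\delta)}{2m}}.\label{eq:C}
\end{align}
\end{theorem}

The proof occupies Appendices~\ref{app:prep}--\ref{app:C}. Combining \eqref{eq:A} with Proposition~\ref{prop:latency} gives a statement that makes no reference to the latency.

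\begin{corollary}\label{cor:free}
Let $G$ be acyclic of depth $\Dep$, and let $\Lambda\geq1$. Consider all affine SNNs on $G$, with any positive weights, delays, and biases, for which $\|W_{\rm out}\|_{\ell^1}$ times the largest $\ell^1$ norm of a row of $W_{\rm in}$ is at most $\Lambda$. Their clipped realizations satisfy \eqref{eq:A} with $\gamma=(\Dep+1)\Lambda$.
\end{corollary}

\begin{remark}
Estimate \eqref{eq:A} contains \cite[Theorem 4.3]{NDP} up to a universal factor. In the class considered there, the input spike times are bounded by $(\dz+1)\mathsf{B}$ in absolute value, and each neuron fires at most $\mathsf{B}+1/\mathsf{b}$ after its last predecessor. Therefore
\[
\gamma(\Psi)\leq\dout\mathsf{B}\big(2(\dz+1)\mathsf{B}+\Dep(\mathsf{B}+1/\mathsf{b})\big)\leq\mathsf{B}\,C^\star_{\rm Lip},
\]
where the second inequality is read off from the definition of $C^\star_{\rm Lip}$ in \cite[Section 4]{NDP}. So \eqref{eq:A} replaces the factor $m$ inside the logarithm of \eqref{eq:old}, which is at least $\M$ there, by $\log\M$.
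\end{remark}

\begin{remark}
We always have $s(\Psi)\leq\min\{\#E,\kappa(\Psi)\,\#V^\circ\}$. Consider $n$ neurons that are all connected to each other, with fixed gain and load. A bound based on counting parameters asks for at least about $n^2$ samples. By \eqref{eq:B}, about $n$ samples suffice, up to logarithms. By \eqref{eq:C}, a number of samples that is independent of $n$ suffices, at the price of a worse dependence on the accuracy.
\end{remark}

\section{Optimality of the generalization bounds}

We now show that none of the three estimates can be improved substantially. All networks used for this purpose are acyclic. The proof is given in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are universal constants $c,\M_0>0$ such that the following statements hold for all $m\in\N$ and $\gamma\geq1$.
\begin{enumerate}[(i)]
\item If $\M\geq\max\{\M_0,\gamma\}$, then there are $\dz$, $\mathcal{D}$, and a graph $G$ of depth $5$ with parameter count at most $\M$ such that
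\[
\E\,\Gap(\cH_{\rm par}(G,\gamma))\geq c\min\big\{1,\sqrt{\M\log(2\gamma)/m}\big\}.
\]
\item If $s\geq8$, then there are $\dz\leq\gamma^2+s$ and $\mathcal{D}$ such that
\[
\E\,\Gap(\cH_{\rm eff}(s,\gamma))\geq c\min\big\{1,\gamma\sqrt{s/m}\big\}.
\]
\item If $\kappa\geq2$, then there are $\dz\leq2m$ and $\mathcal{D}$ such that
\[
\E\,\Gap(\cH_{\rm load}(\kappa,\gamma))\geq c\min\big\{1,\gamma\,m^{-3/(\kappa-1)}\big\}.
\]
\end{enumerate}
\end{theorem}

By (i), estimate \eqref{eq:A} has the exact worst-case order whenever $\log\M\leq\gamma\leq\M$ and the estimate is nontrivial. In (iii), and in (ii) for $m\geq\gamma^2s$, the factor $\log(2\dz)$ is at most $\log(4m)$. Hence \eqref{eq:B} is optimal in $\gamma$, $s$, and $m$ simultaneously, up to a power of $\log m$. For $\kappa\geq2$, the best possible exponent in \eqref{eq:C} lies between $1/(2+\kappa\log4)$ and $3/(\kappa-1)$.

\section{Discussion}

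The capacity of an affine SNN can be controlled by the duration of its computation and the strength of its synapses. In particular, once the latency and the decoder are bounded, a cap on the total weight received by each neuron guarantees uniform convergence for networks of any size. This cap is a local condition that each neuron can enforce separately during training.

The results have several limitations. In a layered network where each layer takes a fixed amount of time, the latency grows with the depth, and so do $\gamma$, $s$, and $\kappa$ in general. Accordingly, Corollary~\ref{cor:free} still contains $\log\Dep$. Moreover, \eqref{eq:B} and \eqref{eq:C} are linear in the gain, so \eqref{eq:A} is preferable when the gain is very large. Finally, all our upper bounds rely on monotonicity and do not cover inhibitory synapses. We leave open
\begin{enumerate}
\item whether the term $\log\log\M$ in \eqref{eq:A} is needed for $\gamma<\log\M$,
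\item whether the term $\log\Dep$ in Corollary~\ref{cor:free} is needed for bounded $\Lambda$,
\item the exact power of $\log m$ in \eqref{eq:B} and the exact exponent in \eqref{eq:C}.
\end{enumerate}

\appendix
\section{Proofs}

\subsection{Proofs of Lemmas~\ref{lem:exist} and~\ref{lem:comp}}\label{app:comp}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Suppose the claim fails. Among the nodes with $z_v>r_v$, choose one with the least $r_v$. Then $v\in V^\circ$. If $e=(u,v)$ has positive lag under $r$, then $r_u<r_v$, and so $z_u\leq r_u$. The lag of $e$ is therefore strictly larger under $z$. It follows that $P_v(z)\geq P_v(r)$, with strict inequality if $P_v(r)>0$. This contradicts (a). Since $I_v(z_v)\geq I_v(r_v)$, it also contradicts (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Uniqueness follows from Lemma~\ref{lem:comp}(a). For existence, we proceed as in Dijkstra's algorithm and start with $U=V_{\rm in}$. As long as $U\neq V$, some neuron outside $U$ has a synapse from $U$. For each such neuron, compute the time at which the synapses from $U$ alone raise its potential to $1$. Move a neuron with the least such time into $U$, and assign this time to it.

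Adding a neuron with time $\tau$ changes no potential up to time $\tau$. Hence the assigned times are nondecreasing. The neurons added after $v$ therefore contribute nothing to $P_v(t)$, and $P_v(t)=1$.
\end{proof}

Since $P_v(t\pm\xi)=P_v(t)$, Lemma~\ref{lem:comp}(a) also shows that moving the input spike times by at most $\xi$ moves every spike time by at most $\xi$. For acyclic graphs, this was observed in \cite{NDP}. In particular, realizations are continuous.

\subsection{Proof of Proposition~\ref{prop:latency}}\label{app:latency}

Let $x^*$ be the center of the cube, and set $\tau_v(x)\coloneqq t_v(x)-t_v(x^*)$. Then $|\tau_v|\leq T_{\rm in}/2$ for the input neurons, and hence for all neurons. Let $c_e$ be the lag of $e$ under $t(x^*)$, and let $c'_e\coloneqq\min\{c_e,T_{\rm in}\}$. For $|y|\leq T_{\rm in}$, we have $\varrho(c_e+y)=\varrho(c'_e+y)+c_e-c'_e$. Thus $P_v(t(x))=1$ implies that
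\[
\vartheta_v\coloneqq\sum_{e=(u,v)}\w_e\,\varrho\big(c'_e+\tau_v(x)-\tau_u(x)\big)
\]
does not depend on $x$. Taking $x=x^*$ shows that $\vartheta_v>0$.

Let $l_v$ be the length of a longest path ending in $v$. Give $e=(u,v)$ the weight $\w_e/\vartheta_v$ and the delay $(l_v-l_u)T_{\rm in}-c'_e\geq0$. Change $b_{\rm in}$ so that each input neuron $u$ fires at $\tau_u(x)$. The times $l_vT_{\rm in}+\tau_v(x)$ then solve the new threshold equations, and they lie in an interval of length $(\Dep+1)T_{\rm in}$. They differ from $t_v(x)$ by constants, which we absorb into $b_{\rm out}$.\qed

\subsection{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

Set $z\coloneqq t/\lambda-\xi$ and $r\coloneqq\lambda t+\xi$. As $t\geq0$, we have $z\leq\tilde t\leq r$ on $V_{\rm in}$. Under (a), the inequalities $\widetilde P_v(z)\leq1\leq\widetilde P_v(r)$ follow from \eqref{eq:dilate}. Under (b),
\[
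\widetilde P_v(r)\geq\sum_{e=(u,v)}\frac{\w_e}{\lambda}\,\varrho\big(\lambda(t_v-t_u)-\lambda d_e\big)=1,
\]
and $\widetilde P_v(z)\leq1$ follows in the same way. Two applications of Lemma~\ref{lem:comp}(a) yield $z\leq\tilde t\leq r$ on $V$. Since $1-1/\lambda\leq\lambda-1$, the claim follows.\qed

\subsection{Preparations for the proof of Theorem~\ref{thm:main}}\label{app:prep}

For a uniformly bounded set $\cF$ of functions on $[0,1]^{\dz}$, let
\[
\rad(\cF)\coloneqq\sup_{x_1,\dots,x_m}\E\sup_{f\in\cF}\frac1m\sum_{i=1}^m\sigma_if(x_i),
\]
where the $\sigma_i$ are independent uniform signs. We use the following standard facts; see \cite[Chapter 26]{SSBD} and \cite[Lemma A.5]{BFT}.
\begin{enumerate}[(R1)]
\item With probability at least $1-\delta$, we have $\Gap(\cH)\leq4\rad(\cH)+\sqrt{\log(2/\delta)/(2m)}$.
\item $\rad$ is unchanged by negation and by passing to the convex hull. It is subadditive under sums of sets, and it does not increase under composition with a $1$-Lipschitz function on $\R$.
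\item The set $\{x\mapsto a^\top x:\|a\|_{\ell^1}\leq1\}$ has $\rad\leq\sqrt{2\log(2\dz)/m}$. The constants in $[-1,1]$ have $\rad\leq1/\sqrt m$.
\item Let $\cF$ consist of functions into $[0,1]$, with $0\in\cF$. Suppose that on any $m$ points, $\cF$ has an $\varepsilon$-cover of size $\mathcal{N}(\varepsilon)$ in the maximum norm. Then $\rad(\cF)\leq4\alpha+12m^{-1/2}\int_\alpha^1\sqrt{\log\mathcal{N}(\varepsilon)}\,{\rm d}\varepsilon$ for all $\alpha\in(0,1]$.
\end{enumerate}

By (R1), it suffices to bound $\rad$ for the three hypothesis sets. We normalize every network, with $T=1$, so that $\|W_{\rm out}\|_{\ell^1}\leq\gamma$. Because of the clipping, we may assume that $|b_{\rm out}|\leq\gamma+1$. For a hypothesis set $\cH$, let $\cF$ consist of the zero function and of all maps $x\mapsto t_o(x)$, where $o$ is an output neuron of one of these normalized networks. The realizations, without the bias, lie in $\gamma\operatorname{conv}(\cF\cup-\cF)$. Since $0\in\cF$, we have $\rad(\cF\cup-\cF)\leq2\rad(\cF)$. Thus (R2) and (R3) give
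\begin{equation}\label{eq:single}
\rad(\cH)\leq2\gamma\,\rad(\cF)+2\gamma/\sqrt m.
\end{equation}

The next lemma removes very large weights and places the delays on a short grid.

\begin{lemma}\label{lem:reduce}
Let $\eta\in(0,1/8]$, and consider a normalized network with $\#V^\circ\leq n$. There is a normalized network on the same graph with the following properties. Its spike times differ from the given ones by at most $3\eta$ for all $x$. The weight of each synapse $e$ is at most $2\min\{\w_e,n/\eta\}$. Every delay is an integer power of $1+\eta$ in $[\eta/(2n),1]$.
\end{lemma}

\begin{proof}
Let $\w'_e\coloneqq\min\{\w_e,n/\eta\}$. Let $d'_e$ be the least integer power of $1+\eta$ that is at least $\max\{d_e,\eta/n\}$. Then $d_e\leq d'_e\leq\min\{1,(1+\eta)(d_e+\eta/n)\}$. Fix $x$, and denote the new potentials and spike times by $P'_v$ and $t'$. Since $P'_v(t)\leq1$, Lemma~\ref{lem:comp}(a) gives $t\leq t'$.

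For $v\in V^\circ$, let $\nu_v\coloneqq\#\{u\in V^\circ:t_u\leq t_v\}$, and let $\nu_v\coloneqq0$ for $v\in V_{\rm in}$. Set $r_v\coloneqq(1+\eta)(t_v+2\eta\nu_v/n)$. If $e=(u,v)$ has lag $y_e>0$ in the given network, then $\nu_v\geq\nu_u+1$, and so
\[
r_v-r_u-d'_e\geq(1+\eta)(y_e+\eta/n).
\]
If one of these synapses has $\w'_e=n/\eta$, it alone contributes at least $1$ to $P'_v(r)$. Otherwise, all of them keep their weights, and $P'_v(r)\geq P_v(t)=1$. Lemma~\ref{lem:comp}(a) now yields
\[
t\leq t'\leq(1+\eta)(t+2\eta)\leq(1+\eta)^3.
\]
Finally, rescale time by $(1+\eta)^{-3}$. The resulting spike time of $v$ lies in $[0,1]\cap[t_v-3\eta,t_v+2\eta]$. The claims on the weights and delays follow from $(1+\eta)^3\leq2$.
\end{proof}

\subsection{Proof of estimate \eqref{eq:A}}

Let $\varepsilon\in(0,1]$ and $\eta\coloneqq\varepsilon/(13\gamma)$. Given a normalized network on $G$, apply Lemma~\ref{lem:reduce} with $n=\M$. We record the following data of the resulting network as its \emph{code}.
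\begin{itemize}
\item For each synapse, we record its delay. We also record either that its weight is below $\eta/\M$, or its weight rounded down to a power of $1+\eta$. For each of these two entries there are at most $C\log(\M/\eta)/\eta\leq C\log(\M)/\eta^2$ options.
\item Each row of $(W_{\rm in},b_{\rm in})$ has $\ell^1$ norm at most $2$, because the input spike times lie in $[0,1]$. We record a nearest point of a fixed $\eta$-net, in the $\ell^1$ norm, of this ball. By the volume bound, at most $(5/\eta)^{\dz+1}$ points are needed.
\item The vector $(W_{\rm out},b_{\rm out})$ has $\ell^1$ norm at most $3\gamma$. We record a nearest point of a fixed $\gamma\eta$-net, which needs at most $(7/\eta)^{\dout+1}$ points.
\end{itemize}
The logarithm of the number of codes is at most $C\M\log(C\gamma\log(\M)/\varepsilon)$.

Take two reduced networks with the same code, and let $t,\tilde t$ be their spike times at some $x$. The delays agree, and the input spike times differ by at most $2\eta$. All lags are at most $1$, so the synapses with weight below $\eta/\M$ contribute at most $\eta$ to each of $P_v(t)$ and $\widetilde P_v(t)$. The other weights agree up to a factor $1+\eta$. Hence
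\[
\frac1{1+3\eta}\leq\frac{1-\eta}{1+\eta}\leq\widetilde P_v(t)\leq1+2\eta,
\]
and Theorem~\ref{thm:stable}(a) gives $\|t-\tilde t\|_{\ell^\infty}\leq5\eta$. The spike times of the two original networks thus differ by at most $11\eta$, and their realizations by at most $11\gamma\eta+2\gamma\eta=\varepsilon$. Choosing one network for each code gives an $\varepsilon$-cover of $\cH_{\rm par}(G,\gamma)$. By (R4) with $\alpha\to0$,
\[
\rad(\cH_{\rm par}(G,\gamma))\leq C\sqrt{\M\log(2\gamma\log\M)/m},
\]
which proves \eqref{eq:A}.\qed

\subsection{Proof of estimate \eqref{eq:B}}

The gap never exceeds $1$, so we may assume that $s\leq m$. Fix points $x_1,\dots,x_m$ and $\varepsilon\in[1/m,1]$. Choose $\eta=2^{-J}$ with $J\in\N$ and $\varepsilon/34<\eta\leq\varepsilon/17$, and set
\[
\ell\coloneqq\log(24m^2),\qquad K\coloneqq72J\ell,\qquad\omega_j\coloneqq4^j\eta^2/K\leq1\quad(0\leq j\leq J).
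\]
Note that $J\leq C\ell$. We will show that the set $\cF$ associated with $\cH_{\rm eff}(s,\gamma)$ satisfies
\begin{equation}\label{eq:entropy}
\log\mathcal{N}(\varepsilon)\leq Cs\,\ell^4\log(2\dz)/\varepsilon^2.
\end{equation}
Then (R4) with $\alpha=1/m$ gives $\rad(\cF)\leq C\ell^3\sqrt{s\log(2\dz)/m}$, and \eqref{eq:B} follows from \eqref{eq:single}.

Let $t_o\in\cF$. Keep only the synapses in $E(o)$ and the neurons they connect, which does not change $t_o$. By \eqref{eq:one}, we now have $\#V^\circ\leq s\leq m$. Number these neurons $1,2,\dots$, beginning with $o$. Apply Lemma~\ref{lem:reduce} with $n=m$. From here on, all symbols refer to the reduced network, so that $\sum_e\min\{1,\w_e\}\leq2s$ and $\w_e\leq2m/\eta$.

Call $e=(u,v)$ an \emph{input synapse} if $u\in V_{\rm in}$, and an \emph{inner synapse} otherwise. For an input synapse, let $\theta_e(x)\coloneqq t_u(x)+d_e\geq0$. Suppressing $x$, we write
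\[
I_v(\tau)\coloneqq\sum_{e=(u,v)\text{ input}}\w_e\,\varrho(\tau-\theta_e),\qquad
H_v(r)\coloneqq\sum_{e=(u,v)\text{ inner}}\w_e\,\varrho(r_v-r_u-d_e),
\]
so that $I_v(t_v)+H_v(t)=1$.

\paragraph{Step 1: Approximating the encoder at every scale.}
We have $\theta_e(x)=a^\top x+b$ with $\|a\|_{\ell^1}\leq1$ and $b\in[0,2]$. So $\theta_e$ is a convex combination of $2\dz+2$ functions with values in $[-3,3]$, namely the constants $0$ and $3$ and the coordinate functions multiplied by $\pm3$. Draw $\lceil18\cdot4^j\log(4m)\rceil$ of them independently according to this combination. By Hoeffding's inequality, with probability at least $1/2$, their average is within $2^{-j}$ of $\theta_e$ at all $x_i$. Fix such an average and add $3\cdot2^{-j}$ to it. For $0\leq j\leq J$, this gives a function $\theta_e^j$ that can be described by $C4^j\ell\log(2\dz)$ bits and satisfies
\begin{equation}\label{eq:theta}
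\theta_e+2\cdot2^{-j}\leq\theta_e^j\leq\theta_e+4\cdot2^{-j}\qquad\text{at }x_1,\dots,x_m.
\end{equation}
All statements below refer to these $m$ points. For $1\leq j\leq J$, let
\[
c_e^j(\tau)\coloneqq\varrho(\tau-\theta_e^j)-\varrho(\tau-\theta_e^{j-1}).
\]
By \eqref{eq:theta}, we have $0\leq\theta_e^{j-1}-\theta_e^j\leq6\cdot2^{-j}$ and $\theta_e^0\geq2$. Hence $c_e^j$ is nondecreasing in $\tau$, and
\begin{equation}\label{eq:c}
0\leq c_e^j(\tau)\leq6\cdot2^{-j},\qquad\sum_{j=1}^Jc_e^j(\tau)=\varrho(\tau-\theta_e^J)\quad\text{for }\tau\leq2.
\end{equation}

\paragraph{Step 2: Rounding the weights.}
Independently for all $e$ and $j$, round $\w_e$ at random to one of the adjacent multiples of $\omega_j$, in such a way that the result $\w_e^j$ has mean $\w_e$. Then
\[
|\w_e^j-\w_e|\leq\omega_j,\qquad\operatorname{Var}(\w_e^j)\leq\omega_j\w_e,\qquad\mathbb{P}(\w_e^j\neq0)\leq\min\{1,\w_e\}/\omega_j.
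\]
Let $\widetilde H_v$ be defined like $H_v$, with the weights $\w_e^0$, and let
\[
\widetilde I_v(\tau)\coloneqq\sum_{e=(u,v)\text{ input}}\ \sum_{j=1}^J\w_e^j\,c_e^j(\tau).
\]
This function is nondecreasing. We use Bernstein's inequality \cite[Chapter 2]{BLM} in the following form. A sum of independent centered variables, each bounded by $b$ in absolute value and of total variance at most $\Sigma$, exceeds $\sqrt{2\Sigma\ell}+\frac23b\ell$ in absolute value with probability at most $2e^{-\ell}$.

Fix $v\in V^\circ$ and a point $x_i$. The lags under $t$ are at most $1$, and $H_v(t)\leq1$. So we may take $b=\Sigma=\omega_0$ to obtain
\begin{equation}\label{eq:ev1}
|\widetilde H_v(t)-H_v(t)|\leq\eta
\end{equation}
with probability at least $1-2e^{-\ell}$.

Next, fix $\tau\leq2$. Let $y_e\coloneqq\varrho(\tau-\theta_e^J)$ and $\Delta\coloneqq\sum_e\w_e\min\{\eta,y_e\}$, where sums run over the input synapses of $v$. By \eqref{eq:c}, the mean of $\widetilde I_v(\tau)$ is $\sum_e\w_ey_e$. Its centered summands are bounded by $6\cdot2^{-j}\omega_j\leq6\eta/K$. Moreover, $2^jc_e^j(\tau)\leq\min\{6,y_e/\eta\}$, so their total variance is at most
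\[
\frac{\eta^2}{K}\sum_e\w_e\sum_{j=1}^J\big(2^jc_e^j(\tau)\big)^2\leq\frac{36J\eta\Delta}{K}=\frac{\eta\Delta}{2\ell}.
\]
With probability at least $1-2e^{-\ell}$, the deviation from the mean is therefore at most $\sqrt{\eta\Delta}+\eta/18\leq\Delta+\eta$. By \eqref{eq:theta},
\[
y_e-\min\{\eta,y_e\}\geq\varrho(\tau-5\eta-\theta_e),\qquad y_e+\min\{\eta,y_e\}\leq\varrho(\tau-\theta_e).
\]
On the same event, we thus have
\begin{equation}\label{eq:ev2}
I_v(\tau-5\eta)-\eta\leq\widetilde I_v(\tau)\leq I_v(\tau)+\eta.
\end{equation}

\paragraph{Step 3: Dilating time.}
Set $z\coloneqq(1-3\eta)t$ and $r\coloneqq(1+3\eta)t+5\eta\leq2$. Since $3m^2\cdot2e^{-\ell}=1/4$, with probability at least $3/4$ both \eqref{eq:ev1} and \eqref{eq:ev2} hold for all $v\in V^\circ$, all $x_i$, and $\tau\in\{z_v,r_v\}$. The inequalities \eqref{eq:dilate} hold for $\widetilde H_v$. They also hold for $I_v$ with $\xi=0$, because $\theta_e\geq0$. On this event, therefore,
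\begin{equation}\label{eq:sandwich}
\begin{aligned}
\widetilde I_v(r_v)+\widetilde H_v(r)&\geq(1+3\eta)(1-\eta)-\eta\geq1,\\
\widetilde I_v(z_v)+\widetilde H_v(z)&\leq(1-3\eta)(1+\eta)+\eta<1.
\end{aligned}
\end{equation}

\paragraph{Step 4: Counting.}
The functions $\widetilde I_v$ and $\widetilde H_v$ are determined, at every $x_i$, by a binary code that lists
\begin{itemize}
\item the number $\#V^\circ$;
\item the tuple $(u,v,\w_e^0,d_e)$ for each inner synapse with $\w_e^0\neq0$;
\item the tuple $(j,v,\w_e^j,\theta_e^j,\theta_e^{j-1})$ for each input synapse and each $j\geq1$ with $\w_e^j\neq0$.
\end{itemize}
The labels, rounded weights, and delays range over sets of size polynomial in $m$. So an entry of level $j\geq0$ takes at most $C4^j\ell\log(2\dz)$ bits. The expected number of such entries is at most $2s/\omega_j$. The expected length of the code is therefore at most
\[
C\sum_{j=0}^J\frac{sK}{4^j\eta^2}\,4^j\ell\log(2\dz)\leq\frac{Cs\,\ell^4\log(2\dz)}{\varepsilon^2}.
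\]
By Markov's inequality, some outcome of the rounding satisfies \eqref{eq:sandwich} and has a code of at most twice this length. We assign this code to the given element of $\cF$.

Suppose that two elements of $\cF$ receive the same code, and let $t,t'$ be the spike times of their reduced networks at some $x_i$. Apply Lemma~\ref{lem:comp}(b) to the graph with node set $V^\circ$ that the code describes. Take $z$ from the first network and $r$ from the second. By \eqref{eq:sandwich}, we obtain $(1-3\eta)t_o\leq(1+3\eta)t'_o+5\eta$. By symmetry, $|t_o-t'_o|\leq11\eta$. Adding the errors from Lemma~\ref{lem:reduce}, we see that the two elements differ by at most $17\eta\leq\varepsilon$ at every $x_i$. One element for each code, together with the zero function, thus forms an $\varepsilon$-cover. This proves \eqref{eq:entropy}.\qed

\subsection{Proof of estimate \eqref{eq:C}}\label{app:C}

Let $\eta\coloneqq\sqrt{\log(2\dz)/m}$. We may assume that $\eta<1$. Consider a normalized network with $W_v\coloneqq\sum_{e=(u,v)}\w_e\leq\kappa$ for all $v\in V^\circ$, and define
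\begin{equation}\label{eq:F}
\begin{aligned}
F_v(r)&\coloneqq r_v+\frac{1-P_v(r)}{\kappa}\\
&=\frac1\kappa+\Big(1-\frac{W_v}{\kappa}\Big)r_v+\sum_{e=(u,v)}\frac{\w_e}{\kappa}\min\{r_v,r_u+d_e\}.
\end{aligned}
\end{equation}
The first expression shows that $F_v(t)=t_v$, and the second shows that $F_v$ is nondecreasing in every coordinate. Let $r_u^k\coloneqq t_u$ for $u\in V_{\rm in}$ and all $k\geq0$. For $v\in V^\circ$, let $r_v^0\coloneqq0$ and $r_v^{k+1}\coloneqq F_v(r^k)$.

\paragraph{Step 1: The iteration converges at a rate that is independent of the graph.}
We claim that
\begin{equation}\label{eq:conv}
\lambda_kt\leq r^k\leq t,\qquad\text{where }\lambda_k\coloneqq1-(1-1/\kappa)^k.
\end{equation}
This is clear on $V_{\rm in}$ and for $k=0$. The upper bound is preserved by monotonicity. For the lower bound, we use monotonicity, \eqref{eq:dilate}, and $t_v\leq1$ to obtain
\[
r_v^{k+1}\geq F_v(\lambda_kt)\geq\lambda_kt_v+\frac{1-\lambda_k}{\kappa}\geq\lambda_{k+1}t_v.
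\]
This proves \eqref{eq:conv}. In particular, $\|t-r^k\|_{\ell^\infty}\leq e^{-k/\kappa}$ for every $x$.

\paragraph{Step 2: Each iteration at most doubles the complexity.}
Let $\cV_0$ be the set of affine maps from $[0,1]^{\dz}$ to $[0,1]$, and let
\[
\cV_{k+1}\coloneqq[0,1]+\operatorname{conv}\big\{\min\{f,g+d\}:f,g\in\cV_k,\ d\in[0,1]\big\}.
\]
Taking $f=g$ and $d=0$ shows that $\cV_k$ is contained in this convex hull, and hence in $\cV_{k+1}$. By \eqref{eq:F} and induction, the map $x\mapsto r_v^k(x)$ belongs to $\cV_k$ for every network and every neuron $v$.

Since $\min\{a,b\}=(a+b)/2-|a-b|/2$, fact (R2) shows that the pointwise minima of two sets have $\rad$ at most the sum of the values for the two sets. Together with (R3), this gives
\[
\rad(\cV_{k+1})\leq2\rad(\cV_k)+2/\sqrt m,\qquad\rad(\cV_0)\leq3\eta.
\]
Consequently, $\rad(\cV_k)\leq2^k(3\eta+2/\sqrt m)\leq6\cdot2^k\eta$.

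\paragraph{Step 3: Choosing the number of iterations.}
By Steps 1 and 2, the set $\cF$ associated with $\cH_{\rm load}(\kappa,\gamma)$ satisfies $\rad(\cF)\leq6\cdot2^k\eta+e^{-k/\kappa}$ for all $k\geq0$. For $k=\lfloor\log(1/\eta)/(\log2+1/\kappa)\rfloor$, this gives
\[
\rad(\cF)\leq(6+e)\,\eta^{1/(1+\kappa\log2)}.
\]
Now \eqref{eq:C} follows from \eqref{eq:single}, which completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We say that $\cH$ \emph{shatters} the points $p_1,\dots,p_N$ with margin $\mu>0$ if, for all signs $\sigma_1,\dots,\sigma_N$, some $g\in\cH$ satisfies $\sigma_i(g(p_i)-\frac12)\geq\mu$ for all $i$. We begin with a standard consequence of this property.

\begin{lemma}\label{lem:shatter}
If $\cH$ shatters $N\geq2$ points with margin $\mu$, then there is a distribution $\mathcal{D}$ with $\E\,\Gap(\cH)\geq\frac\mu8\min\{1,\sqrt{N/m}\}$.
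\end{lemma}

\begin{proof}
Let $x$ be uniform on the $N$ points, and let $y=0$. If $p_i$ occurs $m_i$ times in the sample, then the risk of $g$ minus its empirical risk equals $\sum_i(\frac1N-\frac{m_i}m)(g(p_i)^2-\frac14)$. Choose $\sigma_i$ as the sign of the first factor. Since $g^2-\frac14=(g-\frac12)(g+\frac12)$, we obtain $\Gap(\cH)\geq\frac{\mu}{2m}\sum_i|X_i|$, where $X_i\coloneqq m_i-m/N$. The variance $\Sigma$ of $X_i$ is at least $m/(2N)$, and $\E X_i^4\leq3\Sigma^2+\Sigma$. By H\"older's inequality, $\E|X_i|\geq\Sigma^{3/2}/(\E X_i^4)^{1/2}\geq\frac12\min\{\Sigma,\sqrt\Sigma\}$. The claim follows.
\end{proof}

We use two known building blocks; see \cite[Lemma 5.1]{NDP} and \cite{maassfast}. Call $t_u+d_e$ the arrival time at the synapse $e=(u,v)$. A \emph{minimum neuron} has all weights equal to some $w$. It fires within $1/w$ after the first arrival, and exactly $1/w$ after it if no other spike arrives in between. An \emph{averaging neuron} has weights $p_e/\tau$ with $\sum_ep_e=1$. If its arrival times differ by at most $\tau$, it fires exactly $\tau$ after their mean with respect to $(p_e)$. In all cases, it fires at most $\tau$ after the last arrival. Below, delays that are not specified are zero.

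\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We store a table in the delays, as in \cite{MS}, and extract single bits from its entries, in the spirit of \cite{BMM}. Let
\[
K\coloneqq\lfloor\sqrt{\M/38}\rfloor,\qquad k\coloneqq\max\{1,\lfloor\tfrac14\log_2\gamma\rfloor\},\qquad Q\coloneqq2^k.
\]
Then $Q^2/4\leq\gamma$, and $Q\leq K$ if $\M_0$ is large enough. The encoder is the identity, with coordinates $\alpha_i,\beta_j$ for $1\leq i,j\leq K$ and $\zeta_q,\zeta'_q$ for $0\leq q<Q$. Given a table of integers $Y_{ij}\in\{0,\dots,Q-1\}$, we build five layers. All averaging neurons have $\tau=2$, and all minimum neurons have the same weight $w\geq3$.
\begin{enumerate}
\item The minimum neuron $u_j$ receives each $\alpha_i$ with delay $Y_{ij}/Q$.
\item The neuron $v_j$ averages $u_j$ and $\beta_j$ with equal shares.
\item The minimum neuron $v$ receives all $v_j$.
\item The neuron $h_q$ averages $v$, with share $p_q\coloneqq(Q-q)/(2Q)$, and $\zeta_q$, with share $1-p_q$ and delay $2$. The neuron $h'_q$ does the same with $\zeta'_q$.
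\item The outputs $o$ and $o'$ are minimum neurons that receive all $h_q$ and all $h'_q$, respectively.
\end{enumerate}
We have $\dz=\din\leq4K$ and $\#E\leq10K^2$, so the parameter count is at most $38K^2\leq\M$. The latency is at most $6+3/w\leq7$.

For $1\leq l\leq k$, let $b_l(q)$ be the $l$-th binary digit of $q$. The point with index $(i,j,l)$ has $\alpha_i=\beta_j=0$, all other $\alpha$'s and $\beta$'s equal to $1$, and
\[
\zeta_q=\frac{q^2+b_l(q)}{8Q^2(1-p_q)},\qquad\zeta'_q=\frac{q^2}{8Q^2(1-p_q)}.
\]
These values lie in $[0,1/4]$. Write $Y\coloneqq Y_{ij}$. At this point, as $w\to\infty$, the spike time of $v$ tends to $2+Y/(2Q)$, and that of $h_q$ tends to
\[
4+\frac{2QY-Y^2+(q-Y)^2+b_l(q)}{8Q^2}.
\]
The minimum over $q$ is attained at $q=Y$. The same holds for $h'_q$, without the term $b_l(q)$. So $t_o-t_{o'}\to b_l(Y)/(8Q^2)$. The decoder $\frac12-\frac1{896}+\frac{Q^2}{56}(t_o-t_{o'})$ gives a gain of at most $Q^2/4\leq\gamma$, and its value tends to $\frac12\pm\frac1{896}$ according to the bit $b_l(Y_{ij})$. For large $w$, we thus shatter $K^2k\geq c\M\log(2\gamma)$ points with margin $10^{-3}$. Lemma~\ref{lem:shatter} concludes the proof.
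\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $K\coloneqq\lfloor s/4\rfloor$, and let $Q$ be the largest power of two with $Q\leq\gamma^2$. Let $H\in\{\pm1\}^{Q\times Q}$ be a Hadamard matrix. For $x=(\alpha,\beta)\in[0,1]^{Q+K}$, the input neurons fire at the times $\alpha_q$, $1-\alpha_q$, and $\beta_j$. Given sign vectors $\sigma^1,\dots,\sigma^K\in\{\pm1\}^Q$, set
\[
a^j\coloneqq\frac{H^\top\sigma^j}{2Q^{3/2}},\qquad p^j_{q,\pm}\coloneqq\varrho(\pm a^j_q)+\frac{1-\|a^j\|_{\ell^1}}{2Q}.
\]
Then $\|a^j\|_{\ell^1}\leq\sqrt Q\|a^j\|_{\ell^2}=1/2$ and $Ha^j=\sigma^j/(2\sqrt Q)$. For each $j$, the numbers $p^j_{q,\pm}$ are positive and sum to $1$.

The neuron $v_j$ receives $\alpha_q$ with weight $p^j_{q,+}/3$, receives $1-\alpha_q$ with weight $p^j_{q,-}/3$, and receives $\beta_j$ with weight $2/3$. It is an averaging neuron with $\tau=1$, so
\[
t_{v_j}=1+\tfrac16\big(1+(a^j)^\top(2\alpha-\mathbf{1})\big)+\tfrac23\beta_j.
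\]
The output $o$ is a minimum neuron with $w=3$ that receives all $v_j$. The latency is at most $3$, so the effective size is at most $3K+K\leq s$.

At the point with index $(q,j)$, let $2\alpha-\mathbf{1}$ be the $q$-th row of $H$, let $\beta_j=0$, and let all other $\beta$'s equal $1$. Then $v_j$ fires at least $1/2$ before every other $v_{j'}$. Hence $t_o=\frac32+\sigma_q^j/(12\sqrt Q)$. The decoder $\frac12+\frac\gamma3(t_o-\frac32)$ gives a gain of at most $\gamma$ and a margin of at least $1/36$. We have shattered $KQ\geq s\gamma^2/16$ points, and Lemma~\ref{lem:shatter} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Let $k\coloneqq\max\{1,\lceil\log_2m\rceil\}$ and $\dz\coloneqq2^k$. Given $b\in\{0,1\}^{\dz}$, take a complete binary tree of depth $k$, directed towards its root $o$. Its $i$-th leaf is an input neuron that fires at time $1-b_ix_i$. Every other node receives its two children with weight $w\coloneqq(\kappa-1)/2$. It also receives, with weight $1$, an additional input neuron that always fires at time $0$. This last synapse alone reaches the threshold at time $1$. So the latency is at most $1$, and the load is at most $\kappa$.

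Suppose that one child of a node fires at time $1$ and the other at $1-y$, where $y\in[0,1]$. Then the node fires at $1-\lambda y$, where
\[
\lambda\coloneqq\frac{w}{1+w}=\frac{\kappa-1}{\kappa+1}.
\]
Indeed, its potential at that time is $(1-\lambda y)+w(1-\lambda)y=1$. At the $i$-th unit vector, we therefore have $t_o=1-b_i\lambda^k$. With the decoder $\frac12+\gamma(1-t_o-\lambda^k/2)$, we shatter $2^k\geq m$ points with margin $\frac12\min\{1,\gamma\lambda^k\}$. Finally, $\lambda\geq1/3$ and $\log_2(1/\lambda)\leq3/(\kappa-1)$, so $\lambda^k\geq\frac13m^{-3/(\kappa-1)}$. The claim follows from Lemma~\ref{lem:shatter}.
\end{proof}

\end{document}
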